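# Sharp error exponents for population equations of Poisson-driven synapses with short-term plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract** Population models replace a large ensemble of dynamic synapses by a few mean-field variables. For synapses that both facilitate and depress, this reduction relies on a moment closure. Here we determine how accurate a closure of a given size can be. We consider Poisson-driven Tsodyks–Markram synapses with facilitation increment $0<U<1$ and baseline utilization $U_0<1$. Errors are measured in the worst case over bounded, time-dependent rates on a finite time window. Among all locally Lipschitz systems of $d$ differential equations, the smallest error in the mean release per spike is $(1-U)^{d^2/8+O(d\log d)}$. Thus no such closure is exact. An explicit linear closure attains the exponent. For stochastic mesoscopic models with regular, size-independent coefficients, the smallest error in the leading-order finite-size covariance of the postsynaptic input is $(1-U)^{d^2/36+O(d\log d)}$. The exponent $1/8$ also holds for an infinite recurrent network of Poisson neurons with unrestricted external drive.

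**Keywords** Short-term plasticity · Moment closure · Finite-size noise · Lower bounds

## 1 Introduction

A population model is useful to the extent that it is both small and faithful to the circuit it summarizes. When such a model deviates from a microscopic simulation, the approximation may have been poorly chosen, or the circuit may remember more of its input than a model of that size can hold. Telling these cases apart requires lower bounds that apply to all models of a given size.

Short-term plasticity (STP) poses this question in a simple form. With Poisson input and only one of facilitation and depression, finitely many equations describe the mean exactly (Tsodyks et al 1998; Galves et al 2020; Pietras et al 2022). With both, the two synaptic variables are correlated. Tsodyks et al (1998) neglected this correlation and estimated its stationary size by the Cauchy–Schwarz inequality. Rigorous mean-field limits with STP are available for more general neurons, but their state is a whole probability distribution (Schmutz 2022; Cormier et al 2026).

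Schmutz et al (2020) included the correlation through a Gaussian closure with five variables, which also generates finite-size noise. Over the parameters they simulated, it lowered the largest error of the stationary mean from 4.7% to 0.3%, and that of the coefficient of variation from 28.6% to 4.0%. Pietras et al (2022) derived diffusion and jump-diffusion versions of this theory. To our knowledge, it has remained open whether some finite closure is exact, and how fast the error can decrease as variables are added. Convergence rates for moment closures and upper bounds for model reduction are known in other settings (Bourgault et al 2012; Zuyev et al 2024), but they give no lower bound for nonlinear closures.

Here we find the optimal error, including the leading constant in its exponent. In Sec. 2 we treat the feedforward setup of Schmutz et al (2020), first for each moment of the release amplitude and then for the finite-size covariance. In Sec. 3 we carry the result for the mean over to a recurrent network. Limitations are discussed in Sec. 4, and the longer proofs are in the Appendix.

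Three ideas are borrowed. The use of the Borsuk–Ulam theorem against nonlinear approximation follows DeVore et al (1989). The separation into reaching and observing a state comes from realization theory (Hermann and Krener 1977). Controlling a truncation by positivity is familiar from the finite state projection method (Munsky and Khammash 2006). The main work lies in showing quantitatively that almost all synaptic moments up to a given order can be set independently and read out again.

## 2 Feedforward population of dynamic synapses

### 2.1 Microscopic model

Each of $N$ synapses receives an independent Poisson spike train $s_j(t)$ of rate $r(t)$. Its utilization $u_j$ and resources $x_j$ obey

$$\frac{du_j}{dt}=\frac{U_0-u_j}{\tau_F}+U(1-u_j)s_j(t),\qquad \frac{dx_j}{dt}=\frac{1-x_j}{\tau_D}-u_jx_js_j(t),\tag{1}$$

starting from rest, $u_j=U_0$ and $x_j=1$. Factors in front of $s_j$ are left limits. The total postsynaptic input (TPSI) is $y(t)=N^{-1}\sum_j u_jx_js_j(t)$.

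Throughout, $0<U<1$, $0\le U_0<1$ and $\tau_F,\tau_D>0$. We fix finite $T,r_{\max}>0$ and call a rate *admissible* if it is a piecewise continuous function $[0,T]\to[0,r_{\max}]$. The letter $C$ denotes positive constants that may change from line to line. They may depend on these parameters and on the moment order $p$, but not on $r$, $N$, the number of variables $d$ or the truncation level $K$.

Put $q=1-U$, $\alpha=1/\tau_F$, $\beta=1/\tau_D$, $v=1-u$ and $v_0=1-U_0$. A spike maps $(v,x)$ to $(qv,vx)$. One synapse is therefore a Markov process on $[0,1]^2$ with generator $L+r(t)B$, where

$$Lf=\alpha(v_0-v)\partial_vf+\beta(1-x)\partial_xf,\qquad Sf(v,x)=f(qv,vx),\qquad B=S-1.$$

Let $\rho_t$ be its law, and write $\rho_t(f)=\int f\,d\rho_t$. The monomials $e_{k,l}=v^kx^l$ satisfy $Se_{k,l}=q^ke_{k+l,l}$, so the moments $m_{k,l}=\rho_t(e_{k,l})$ obey

$$\frac{dm_{k,l}}{dt}=k\alpha(v_0m_{k-1,l}-m_{k,l})+l\beta(m_{k,l-1}-m_{k,l})+r(t)\,(q^km_{k+l,l}-m_{k,l}).\tag{2}$$

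We want to predict the moments of the release amplitude,

$$R_p(t)=\rho_t(g_p),\qquad g_p=(ux)^p=(1-v)^px^p.$$

The mean TPSI is $rR_1$, and its white-noise component has intensity $rR_2/N$.

Two Poisson processes can be coupled so that they differ with probability at most $\int|r-r'|$. For a common initial law and $0\le f\le1$, this gives

$$|\rho_t^{r}(f)-\rho_t^{r'}(f)|\le\int_0^t|r-r'|.\tag{3}$$

### 2.2 Optimal closure of the moment equations

A *closure with $d$ variables* is a system

$$\frac{dX}{dt}=F(X,r(t)),\qquad X(0)=X_0\in\mathbb R^d,\tag{4}$$

with output $H(X,r)$. Here $F$ is locally Lipschitz and $H$ is arbitrary. The variables need not be moments, and $F$, $H$ and $X_0$ may depend on all parameters.

The error of a closure is the supremum of $|H(X(t),r(t))-R_p(t)|$ over admissible rates and $t\le T$. It is infinite if a solution blows up. Let $E_p(d)$ be the infimum of this error over all closures with $d$ variables.

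**Theorem 1** *For every integer $p\ge1$ and all $d\ge2$,*

$$e^{-Cd\log d}\;q^{\frac{d^2}{2p(p+1)^2}}\ \le\ E_p(d)\ \le\ e^{Cd}\;q^{\frac{d^2}{2p(p+1)^2}}.$$

*In particular, $E_1(d)=(1-U)^{d^2/8+O(d\log d)}$, and no closure of the form (4) is exact.*

The exponent $1/8$ can be read from Eq. (2). For $l=1$, level $k+1$ acts on level $k$ with the factor $q^k$, so level $K$ reaches the output with weight about $q^{K^2/2}$. Each level holds two moments, $m_{k,0}$ and $m_{k,1}$. Hence $d$ variables cover about $d/2$ levels.

#### 2.2.1 Upper bound

For $K\ge p$, let $M_{k,l}$, with $k\le K$ and $l\le p$, solve Eq. (2) from the exact initial values. Terms $M_{k,l}$ with $k>K$ are replaced by arbitrary measurable functions of time with values in $[0,1]$. Replacing them by zero gives the *truncated hierarchy*, which is linear in its state. Since $M_{0,0}=1$, it has $(p+1)(K+1)-1$ variables. Define

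$$\theta_p(k)=\frac{k\max(k-p,0)}{2p}.$$

**Proposition 1** *For every locally bounded rate, all $t\ge0$, $k\ge0$ and $l\le p$, we have $0\le M_{k,l}\le1$ and*

$$|M_{k,l}(t)-m_{k,l}(t)|\le q^{\theta_p(K+1)-\theta_p(k)}.\tag{5}$$

*Hence $\sum_k(-1)^k\binom pkM_{k,p}$ differs from $R_p$ by at most $2^pq^{\theta_p(K+1)}$.*

*Proof* The off-diagonal coefficients in Eq. (2) are nonnegative, so the finite system obeys the comparison principle. The constants $0$ and $1$ are a subsolution and a supersolution, which gives $0\le M\le1$.

Let $b_k$ be the right side of Eq. (5). It is nondecreasing in $k$ and at least $1$ for $k>K$. Because $\theta_p(k+p)\le\theta_p(k)+k$, we have $q^kb_{k+l}\le b_k$ for $l\le p$. Inserting $b_k$ for $m_{k,l}$ thus makes each term on the right of Eq. (2) nonpositive. So $b$ is a supersolution. It dominates $\pm(M-m)$ initially and on the boundary $k>K$, and therefore everywhere. The last claim follows from $\theta_p(k)=0$ for $k\le p$. ∎

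Taking $K+1=\lfloor(d+1)/(p+1)\rfloor$ proves the upper bound in Theorem 1 for large $d$. For small $d$ it follows from $E_p\le1$.

The bound in Proposition 1 involves neither the rate nor the time constants. For the mean it reads $2q^{K(K+1)/2}$ with $2K+1$ variables. An error below $10^{-4}$ is thus guaranteed by 11 variables for $U=0.5$ and by 19 variables for $U=0.2$. A Gaussian rule at the top level keeps the guarantee if it is clipped to $[0,1]$.

The proposition also has a finite-size version. Given the population activity $A(t)=N^{-1}\sum_js_j(t)$, each spike reaches a tagged synapse independently with probability $1/N$. The conditional moments therefore obey Eq. (2) with $A$ in place of $r$. The resulting update, $M_{k,l}\mapsto(1-1/N)M_{k,l}+q^kM_{k+l,l}/N$, preserves Eq. (5) for every $N$ and every spike train.

#### 2.2.2 Lower bound

Put $t_0=T/2$. We use the first half of the time window to store information in the synapses and the second half to read it out. The two lemmas below are proved in Appendices A and B.

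**Lemma 1 (storage)** *There is $k_0\ge2$ with the following property. Let $K\ge k_0$ and $D=(p+1)(K-k_0+1)$. There are rates $r_\xi$ on $[0,t_0]$, indexed by the sphere $\{\xi\in\mathbb R^D:\sum_i|\xi_i|=1\}$, whose moments satisfy*

$$\max_{k\le K,\ l\le p}\big|m^{\xi}_{k,l}(t_0)-m^{-\xi}_{k,l}(t_0)\big|\ge K^{-CK}\quad\text{for every }\xi.\tag{6}$$

*These rates are step functions on a common partition. Their heights lie in $[0,r_{\max}]$ and depend continuously on $\xi$.*

**Lemma 2 (readout)** *Let $K\ge2$ and $\varepsilon\ge q^{K^2}$. Let $\rho,\rho'$ be two initial laws on $[0,1]^2$. Suppose that their responses $R_p$ differ by at most $\varepsilon$ on $[0,t_0]$, for every step rate with values in $[0,r_{\max}]$. Then*

$$\max_{k\le K,\ l\le p}|\rho(e_{k,l})-\rho'(e_{k,l})|\le K^{CK}q^{-K^2/(2p)}\,\varepsilon.\tag{7}$$

*Proof of the lower bound in Theorem 1* Take a closure with $d$ variables and finite error $E$. Choose the smallest $K$ with $D>d$, so that $K=d/(p+1)+O(1)$.

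The state $X(t_0)$ produced by $r_\xi$ depends continuously on $\xi$. By the Borsuk–Ulam theorem, a continuous map from a sphere in $\mathbb R^D$ to $\mathbb R^d$, with $d<D$, takes the same value at some pair $\pm\xi$. After the histories $r_\xi$ and $r_{-\xi}$, the closure therefore responds identically to every continuation. The true responses then differ by at most $2E$.

Apply Lemma 2 with $\varepsilon=\max(2E,q^{K^2})$. Equations (6) and (7) give

$$\max(2E,q^{K^2})\ge K^{-CK}q^{K^2/(2p)}.$$

For large $K$ the right side exceeds $q^{K^2}$, so it bounds $2E$ from below. This is the claim for large $d$. Since $E_p$ is nonincreasing, enlarging $C$ covers the remaining $d$. ∎

Theorem 1 also limits the usual way of improving a Gaussian closure, which is to neglect cumulants above some order $n$. That scheme stores $n(n+3)/2$ moments. In the infinite-size equations, however, the mean is determined by only $2n$ of them, namely $m_{1,0},\dots,m_{n,0}$ and $m_{0,1},\dots,m_{n-1,1}$. Indeed, the one missing moment $m_{n,1}$ is replaced by a polynomial in these. The error is therefore at least $q^{n^2/2}e^{-Cn\log n}$, which is at best exponentially small in the number of stored variables.

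### 2.3 Finite-size fluctuations of the total postsynaptic input

A *mesoscopic model with $d$ variables* is driven by the pooled spike train, a Poisson process of rate $Nr(t)$. Between spikes, $dX/dt=F(X)$. At each spike the model draws an independent random element $\omega$, emits the amplitude $H(X,\omega)$, and jumps by $G(X,\omega)/N$. Its TPSI $\hat y$ is the train of emitted amplitudes divided by $N$.

We call the model *regular* if:

- $F$, $G$, $H$, the law of $\omega$ and the deterministic initial state do not depend on $N$;
- $F$, $\bar G=\langle G\rangle_\omega$ and $H_1=\langle H\rangle_\omega$ are globally Lipschitz;
- $\langle|G|^2\rangle_\omega$ and $H_2=\langle H^2\rangle_\omega$ grow at most quadratically, and $H_2$ is continuous.

Apart from the regularity conditions, this is the form of the model of Schmutz et al (2020).

Write $y[\varphi]=\int_0^T\varphi y\,dt$ for a bounded test function $\varphi$. The *noise error* of a model is

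$$\sup_{r\text{ admissible}}\ \ \sup_{\int\varphi^2\le1}\ \ \limsup_{N\to\infty}\ N\,\big|\mathrm{Var}\,\hat y[\varphi]-\mathrm{Var}\,y[\varphi]\big|.$$

It measures the whole two-time covariance at order $1/N$, and hence the power spectrum of the fluctuations on $[0,T]$.

We construct a model from the $3K+2$ variables $M_{k,l}$ with $k\le K$ and $l\le2$, where $K\ge2$. As before, $M_{0,0}=1$ and $M_{k,l}=0$ for $k>K$. Let $\mathcal I=\{(k,l):k\le K,\ l\le1\}$, and put $\gamma_i=q^{\theta_1(k)}$ for $i=(k,l)\in\mathcal I$. Define the weighted covariance matrix

$$\Sigma_{ij}(M)=\gamma_i\gamma_j\,(M_{i+j}-M_iM_j),\qquad i,j\in\mathcal I.\tag{8}$$

Let $\Sigma^+(M)$ be this matrix with its negative eigenvalues set to zero.

Between spikes, $M$ follows Eq. (2) with $r=0$. At a spike, draw a centered Gaussian vector $(\epsilon_i)$ with covariance $\Sigma^+(M)$. Put $\hat e_i=M_i+\epsilon_i/\gamma_i$ for $i\in\mathcal I$, and $\hat e_i=M_i$ otherwise. Then

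$$\text{emit }\ \hat e_{0,1}-\hat e_{1,1},\qquad M_{k,l}\mapsto M_{k,l}+\frac{q^k\hat e_{k+l,l}-\hat e_{k,l}}{N}.\tag{9}$$

**Theorem 2** *The infimum of the noise error over regular mesoscopic models with $d$ variables is*

$$(1-U)^{d^2/36+O(d\log d)}.$$

*The model (8)–(9) is regular and attains this exponent: its noise error is at most $CKq^{(K^2-1)/4}$. For every $N$, its mean TPSI is within $2r(t)q^{K(K+1)/2}$ of the true mean.*

The proof is in Appendix C.

## 3 Recurrent network of Poisson neurons

### 3.1 Macroscopic model

We now let the TPSI determine the rate. For a fully connected population of Poisson rate neurons, the infinite-size equations are

$$\tau_m\frac{dh}{dt}=-h+\mu(t)+R_mI,\qquad \tau_s\frac{dI}{dt}=-I+J\,rR_1,\qquad r=\Phi(h),\tag{10}$$

with $h(0)=I(0)=0$. Here $R_1$ is the exact response of Eq. (1) to the rate $r$. The transfer function $\Phi:\mathbb R\to(0,r_{\max})$ is a smooth bijection with bounded positive derivative, such as the logistic function. By Eq. (3) and Picard iteration, Eq. (10) has a unique solution.

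A reduced network model has the form (4) with the drive $\mu$ as its input, and predicts the pair $(r,R_1)$. Its error is the largest deviation in either component, over $t\le T$ and all piecewise continuous drives. No common bound is imposed on the drives. In this section, constants may also depend on the network parameters.

### 3.2 Optimal reduction

**Theorem 3** *The infimum of the error over reduced network models with $d$ variables is $(1-U)^{d^2/8+O(d\log d)}$.*

*Proof* For the upper bound, replace $R_1$ in Eq. (10) by the output $\hat R$ of the truncated hierarchy. This uses $2K+3$ variables. Proposition 1 holds for the rate $\hat r$ generated by the reduced network itself. With Eq. (3), we obtain

$$|\hat R(t)-R_1(t)|\le2q^{K(K+1)/2}+\int_0^t|\hat r-r|.$$

The drive cancels in the difference of the two systems, and $\Phi$ is bounded and Lipschitz. Gronwall's inequality therefore bounds the error by $Cq^{K(K+1)/2}$.

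For the lower bound, note that any smooth rate with values in $(0,r_{\max})$ and the correct initial value can be imposed on the network. One computes $I$ from $r$, puts $h=\Phi^{-1}(r)$, and uses the drive $\mu=\tau_m\dot h+h-R_mI$.

Choose $K$ as in Sec. 2.2.2, with $p=1$. Approximate the rates of Lemma 1 in $L^1$ by such smooth rates, depending continuously on $\xi$ in $C^1$. This can be done by mollifying, mixing with a small multiple of the constant $\Phi(0)$, and interpolating to $\Phi(0)$ near $t=0$. By Eq. (3), a close enough approximation preserves Eq. (6) up to a factor $2$. The corresponding drives are continuous in $\xi$. A reduced model with error $E$ thus reaches the same state at $t_0$ for some pair $\pm\xi$.

Continue both histories with one drive, chosen so that the first network follows a prescribed smooth rate $r$. The two networks then agree within $2E$ in both the rate and $R_1$. By Eq. (3), driving the synapses of the second network with $r$ itself changes their response by at most $2Et_0$. The prescribed rates approximate every admissible step rate in $L^1$. Lemma 2 therefore applies with $\varepsilon=\max\{2E(1+t_0),q^{K^2}\}$, and the proof ends as for Theorem 1. ∎

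## 4 Discussion

We have determined the leading-order cost of accuracy in population equations for Poisson-driven Tsodyks–Markram synapses. As $\varepsilon\to0$, the number of variables that is necessary and sufficient for an error $\varepsilon$ is

$$d\sim\sqrt{\frac{8\log\varepsilon}{\log(1-U)}}\ \ \text{for the mean},\qquad d\sim6\sqrt{\frac{\log\varepsilon}{\log(1-U)}}\ \ \text{for the noise}.$$

For example, pushing the bias of the mean below the fluctuation scale $N^{-1/2}$ takes asymptotically $2\sqrt{\log N/|\log(1-U)|}$ variables. At this order only $U$ matters, and nonlinear closures gain nothing over the linear truncation. The condition $0<U<1$ is needed for the lower bounds: for $U=0$ the utilization is constant, and for $U=1$ the hierarchy (2) terminates.

The optimality statements are asymptotic, and we have not tracked the constants in the lower bounds. They do not identify the best closure with five variables, where the Gaussian rule may well outperform plain truncation. They also concern the worst time-dependent input, so a model intended only for stationary rates can be smaller.

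Theorem 2 describes the covariance at order $1/N$ and says nothing about rare transitions between Up and Down states. All results rely on Poisson spiking, without which Eq. (2) fails.

## Appendix A: Proof of the storage lemma

Appendices A and B use the centered coordinates $w=v_0-v$ and $z=1-x$. Between spikes they decay at rates $\alpha$ and $\beta$. With $c=Uv_0>0$, a spike acts as

$$(w,z)\mapsto\big(c+qw,\ U_0+w+(v_0-w)z\big).\tag{11}$$

The *weight* of $w^kz^l$ is $k\alpha+l\beta$. A polynomial is *homogeneous* if all its monomials have the same weight. Different monomials can share a weight, for instance when $\tau_F=\tau_D$. Responses to single spikes then fail to separate them, so we use pairs of spikes.

Let $f$ lie in the span of the $D$ monomials $w^kz^l$ with $k_0\le k\le K$ and $l\le p$. Let $\|f\|$ be the sum of the absolute values of its coefficients. Then $f$ vanishes at rest, and $|f|\le\|f\|$ on all synaptic states. We describe spikes and rates by the age $a=t_0-t$.

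### A.1 Exchanging two spikes

Let $f_j(a_1,\dots,a_j)$ be the value of $f$ at time $t_0$ after exactly $j$ spikes with these ages. By Eq. (11), $f_1(a)=f(ce^{-\alpha a},U_0e^{-\beta a})$. For $a\le a'$, the value $f_2(a,a')$ equals

$$\bar f(a,a')=f\big(e^{-\alpha a}w_2(a'-a),\ e^{-\beta a}z_2(a'-a)\big),$$

where

$$w_2(s)=c(1+qe^{-\alpha s}),\qquad z_2(s)=U_0+ce^{-\alpha s}+U_0(v_0-ce^{-\alpha s})e^{-\beta s}.$$

We use this formula for $\bar f$ at all real $a,a'$. In each variable, $f_1$ and $\bar f$ are sums of exponentials with exponents in

$$\Lambda=\{i\alpha+j\beta:\ -p\le i\le K+p,\ 0\le j\le p\}.$$

The size $n$ of $\Lambda$ satisfies $K\le n\le CK$. Distinct elements are at least $1/C$ apart, because their differences lie in the fixed discrete set $\bigcup_{|j|\le p}(j\beta+\alpha\mathbb Z)$. Write

$$\Omega(a,a')=\bar f(a,a')-\bar f(a',a)=\sum_{\lambda,\lambda'\in\Lambda}\Omega_{\lambda\lambda'}e^{-\lambda a-\lambda'a'}.$$

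We claim that, for a suitable fixed $k_0$,

$$\max|\Omega_{\lambda\lambda'}|\ge e^{-CK}\|f\|.\tag{12}$$

The component of $f$ of weight $\nu$ contributes exactly the terms with $\lambda+\lambda'=\nu$, and some component has norm at least $\|f\|/D$. We may thus assume that $f$ is homogeneous of weight $\nu$.

For $w>0$, write $f=w^{\nu/\alpha}P(zw^{-\beta/\alpha})$, where $P$ has degree at most $p$ and the same coefficients as $f$. With $\zeta=z_2w_2^{-\beta/\alpha}$, we have

$$\Omega(0,s)=w_2(s)^{\nu/\alpha}\left[P(\zeta(s))-\Big(\frac{q+e^{-\alpha s}}{1+qe^{-\alpha s}}\Big)^{\nu/\alpha}P(\zeta(-s))\right].$$

The function $\zeta$ is real analytic, and $\zeta(0)>0$. It is not constant: it tends to $0$ as $s\to\infty$ if $U_0=0$, and it becomes negative as $s\to-\infty$ if $U_0>0$. Hence $\zeta([1,2])$ is an interval of positive length. By equivalence of norms on polynomials of degree at most $p$, there is $s\in[1,2]$ with $|P(\zeta(s))|\ge\|f\|/C$.

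On $[1,2]$, the fraction is bounded by a constant smaller than $1$, and $|P(\zeta(-s))|\le C\|f\|$. Since $\nu/\alpha\ge k_0$, a large fixed $k_0$ makes the second term at most half the first at this $s$. Finally, $w_2(s)^{\nu/\alpha}\ge e^{-CK}$ and $|\Omega(0,s)|\le Cn^2\max|\Omega_{\lambda\lambda'}|$. This proves Eq. (12).

### A.2 Sensitivity on an alternating background

We need an interpolation bound. Let $Q(a)=\sum_{\lambda\in\Lambda}Q_\lambda e^{-\lambda a}$, let $a_0\in[0,t_0]$, and let $t_0/(3n^2)\le s\le t_0/n$. Then

$$\max|Q_\lambda|\le K^{CK}\sum_{j=0}^{n-1}|Q(a_0+js)|.\tag{13}$$

Indeed, the nodes $e^{-\lambda s}$ are bounded and at least $s/C$ apart. Their Lagrange polynomials thus have coefficients of size at most $(C/s)^n$. These coefficients express $Q_\lambda e^{-\lambda a_0}$ in terms of the $n$ samples.

Divide $[0,t_0]$ into consecutive cells $\Delta_0,\dots,\Delta_{2n}$ of length $\sigma=t_0/(2n+1)$. Let $\chi$ be the indicator of the odd cells. For $0<\eta\le1$, define

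$$\Gamma_f(a)=f_1(a)+\eta\int\chi(a')\,\big[f_2(a,a')-f_1(a)-f_1(a')\big]\,da'.$$

On the even cell $\Delta_{2j}$, this function equals an exponential sum $Q^{(j)}$ with exponents in $\Lambda$. Apply Eq. (13) with $s=\sigma/n$, and average over $a_0$ in the first subinterval of length $s$ of the cell. This bounds all coefficients of $Q^{(j)}$ by $K^{CK}\int|\Gamma_f|$.

When $a$ passes an odd cell, its order relative to the ages in that cell is reversed. Therefore

$$Q^{(j)}(a)-Q^{(j+1)}(a)=\eta\int_{\Delta_{2j+1}}\Omega(a,a')\,da'.$$

Comparing the coefficients of $e^{-\lambda a}$ gives, for $0\le j<n$,

$$\eta\,\Big|\sum_{\lambda'}\Omega_{\lambda\lambda'}\Big(\int_{\Delta_1}e^{-\lambda'a'}da'\Big)e^{-2\sigma j\lambda'}\Big|\le K^{CK}\int|\Gamma_f|.$$

The integrals over $\Delta_1$ are at least $\sigma/C$. A second use of Eq. (13), with $s=2\sigma$, bounds $\eta\max|\Omega_{\lambda\lambda'}|$ by $K^{CK}\int|\Gamma_f|$. With Eq. (12), we obtain

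$$\int|\Gamma_f|\ge\eta\kappa\|f\|,\qquad\kappa=K^{-CK},\tag{14}$$

where $\kappa$ does not depend on $\eta$.

### A.3 The sphere of inputs

Enumerate the monomials as $f^1,\dots,f^D$. Consider the vectors $(\int\pi\Gamma_{f^j})_{j\le D}$, where $\pi$ ranges over step functions with $|\pi|\le1$. They form a convex set with support function $f\mapsto\int|\Gamma_f|$. By Eq. (14), its closure contains $[-\eta\kappa,\eta\kappa]^D$, so the set itself contains the interior of this cube. Hence there are step functions $\pi_i$ with

$$|\pi_i|\le1,\qquad\int\pi_i\Gamma_{f^j}=\tfrac12\eta\kappa\,\delta_{ij}.$$

Put $\pi_\xi=\sum_i\xi_i\pi_i$, and define the rate, as a function of age, by

$$r_\xi=\eta\chi+\eta^2\max(\pi_\xi,0).$$

Then $r_\xi-r_{-\xi}=\eta^2\pi_\xi$. Conditioning on the number of spikes gives

$$\rho^r_{t_0}(f)=e^{-\int r}\sum_{j\ge1}\frac1{j!}\int f_j(a_1,\dots,a_j)\,r(a_1)\cdots r(a_j)\,da_1\cdots da_j.$$

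In the expansion in powers of $r$, the term of degree $j$ is a $j$-linear form on $L^1$ of norm at most $2^j\|f\|/j!$. The first two terms are $\int f_1r$ and $\frac12\iint[f_2(a,a')-f_1(a)-f_1(a')]\,r(a)r(a')$. Consequently,

$$\rho^{\xi}_{t_0}(f^i)-\rho^{-\xi}_{t_0}(f^i)=\eta^2\int\pi_\xi\Gamma_{f^i}+O(\eta^4)=\tfrac12\eta^3\kappa\,\xi_i+O(\eta^4),$$

with a remainder constant that depends only on $t_0$.

Some coordinate satisfies $|\xi_i|\ge1/D$. Take $\eta=\kappa/(C'D)$ with a large constant $C'$. Then $r_\xi\le2\eta\le r_{\max}$, and for this $i$ the difference has size at least $\eta^3\kappa/(4D)\ge K^{-CK}$. Expanding $f^i$ in the $e_{k,l}$ costs a factor of at most $2^{K+p}$, which proves Eq. (6). ∎

## Appendix B: Proof of the readout lemma

A *word* is a finite product of the operators $L$ and $B$. We first express each monomial through words applied to $g_p$. We then identify these words with derivatives of the response.

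### B.1 The output generates all polynomials of degree at most p in x

Let $\mathcal P$ be the space of polynomials of degree at most $p$ in $x$, or equivalently in $z$. Let $V\subset\mathcal P$ be the span of all $Wg_p$, where $W$ is a word. It is invariant under $L$ and $S$. We show that $V=\mathcal P$.

The operator $L$ multiplies a monomial of weight $\nu$ by $-\nu$. So $V$ contains the homogeneous components of its elements. By Eq. (11), $S(w^kz^l)$ has the unique heaviest term $(-1)^lq^kw^{k+l}z^l$, whose weight exceeds that of $w^kz^l$ by $l\alpha$.

Suppose that $V$ contains an element of degree exactly $l\ge1$ in $z$. This holds for $l=p$. Let $V_l$ be the space of coefficients of $z^l$ in the elements of $V$ of degree at most $l$ in $z$. It is nonzero and spanned by powers of $w$, and it is invariant under

$$P(w)\mapsto(v_0-w)^lP(c+qw).$$

The image of any power has a nonzero constant term, so $1\in V_l$. The image of $1$ gives $w,\dots,w^l\in V_l$. Moreover, $w^k\in V_l$ implies $w^{k+l}\in V_l$. Hence $V_l=\mathbb R[w]$.

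For each $k$, the space $V$ thus contains a homogeneous polynomial $F_k$ equal to $w^kz^l$ plus terms of lower degree in $z$. The heaviest component of $SF_k$ is $(-1)^lq^kw^{k+l}z^l$. Therefore $w^kz^l\in V$ for all $k\ge l$.

For $k\ge l$, the coefficient of $z^{l-1}$ in $S(w^kz^l)\in V$ is

$$l(c+qw)^k(U_0+w)(v_0-w)^{l-1},$$

which has degree $k+l$. Remove the $z^l$ terms by subtracting multiples of the monomials $w^jz^l$ with $j\ge l$, and of $F_0,\dots,F_{l-1}$. The latter have bounded degree in $w$. For all large $k$, the result has degree $l-1$ in $z$, with a leading coefficient of degree $k+l$.

We can therefore descend from $l=p$ to $l=1$. At $l=1$, the last step gives $w^{k+1}\in V$ for all large $k$. Thus $w^{k_1}\mathcal P\subset V$ for some $k_1$.

In particular, for each $l\le p$, the space $V$ contains $(v_0-v)^{k_1}\mathbb R[v]\,x^l$. Applying $S$, it also contains $(v_0-qv)^{k_1}v^l\,\mathbb R[v]\,x^l$. The two prefactors are coprime, so $\mathbb R[v]\,x^l\subset V$. This proves $V=\mathcal P$.

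### B.2 The cost of isolating a monomial

By B.1, there is a fixed finite set $\mathcal W$ of words such that $e_{0,p},\dots,e_{p-1,p}$ are linear combinations of the $Wg_p$ with $W\in\mathcal W$. For $k=i+np$ with $0\le i<p$,

$$e_{k,p}=q^{-ni-pn(n-1)/2}\,(1+B)^ne_{i,p},\qquad ni+\frac{pn(n-1)}2\le\frac{k^2}{2p}.$$

Lower powers of $x$ follow from

$$l\beta\,e_{k,l-1}=(L+k\alpha+l\beta)e_{k,l}-k\alpha v_0e_{k-1,l}.$$

Hence each $e_{k,l}$ with $k\le K$ and $l\le p$ is a linear combination of the polynomials

$$L^jB^nWg_p,\qquad j\le p,\quad n\le K,\quad W\in\mathcal W.\tag{15}$$

The absolute values of the coefficients sum to at most $CK^p2^Kq^{-K^2/(2p)}$. It remains to show that $\delta=\rho-\rho'$ is at most $K^{CK}\varepsilon$ in absolute value on each polynomial (15).

### B.3 Words as derivatives of the response

Let $s$ be two more than the length of the longest word in $\mathcal W$. It does not depend on $K$. Apply $s$ consecutive constant rates, with durations $t_i$ and expected spike counts $\nu_i$. Let $\Theta(t,\nu)$ be the difference between the final values of $R_p$ for the initial laws $\rho$ and $\rho'$.

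The function $\Theta$ extends to an entire function on $\mathbb C^{2s}$, bounded on compact sets uniformly in $\rho$ and $\rho'$. To see this, condition on the number of spikes in each piece and on their relative positions. The final state is then an entire function of $t$. For bounded complex $t$, the variable $w$ stays bounded, because Eq. (11) contracts it by $q$ and every product of its relaxation factors has modulus at most $e^{\alpha\sum|t_i|}$. After $n$ spikes in total, it follows that $|z|\le C^{n+1}$. The sum with the Poisson weights $\prod_ie^{-\nu_i}\nu_i^{n_i}/n_i!$ therefore converges locally uniformly.

Iterating Dynkin's formula on polynomials shows that the Taylor series of $\Theta$ at the origin is the formal expansion of

$$\delta\big(e^{t_1L+\nu_1B}\cdots e^{t_sL+\nu_sB}g_p\big).$$

Each value $\delta(L^jB^nWg_p)$ is thus a partial derivative of $\Theta$ at the origin, of order at most $K+C$. One differentiates $j$ times in $t_1$, $n$ times in $\nu_2$, and once in a further piece for each letter of $W$.

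Make the invertible linear substitution

$$t_i=\frac{t_0}{2s}(a_i+b_i),\qquad\nu_i=\frac{t_0}{2s}\,r_{\max}b_i.$$

Points $(a,b)$ of the cube $[0,1]^{2s}$ describe rates bounded by $r_{\max}$, of total duration at most $t_0$. By hypothesis, $|\Theta|\le\varepsilon$ on this cube.

By Cauchy's estimates, the Taylor polynomial of some degree $n_0=\lceil CK^2\rceil$ approximates $\Theta$ on the cube within $q^{K^2}\le\varepsilon$. This polynomial is therefore bounded by $2\varepsilon$ there. Markov's inequality states that $\max_{[0,1]}|P'|\le2n_0^2\max_{[0,1]}|P|$ for polynomials of degree at most $n_0$. Applying it repeatedly, one variable at a time, bounds all derivatives of order at most $K+C$ at the origin by

$$2\varepsilon\,(2n_0^2)^{K+C}\le K^{CK}\varepsilon.$$

Returning to the variables $(t,\nu)$ costs a factor $e^{CK}$. Together with B.2, this proves Eq. (7). ∎

## Appendix C: Proof of the finite-size result

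For a regular model, let $\bar X$ solve $d\bar X/dt=F(\bar X)+r\bar G(\bar X)$ from the same initial state. The difference $X-\bar X$ is the sum of a Lipschitz drift and a martingale of variance $N^{-1}\int r\langle|G|^2\rangle$. As in the law of large numbers of Kurtz (1970), Gronwall's inequality gives

$$\sup_{t\le T}\langle|X(t)-\bar X(t)|^2\rangle=O(1/N).\tag{16}$$

The constant may depend on the model. Averages of continuous functions of at most quadratic growth therefore converge to their values at $\bar X$.

### C.1 Lower bound

Fix an admissible rate and a time $t<T$. Change the rate to $r_{\max}$ after $t$, which affects neither $\bar X(t)$ nor $R_2(t)$. Let $\varphi=s^{-1/2}\mathbf 1_{[t,t+s]}$.

Then $\hat y[\varphi]$ is the sum of $\int\varphi rH_1(X)$ and a martingale term. By Eq. (16), the first part has variance $O(s/N)$. The second has variance $N^{-1}\int\varphi^2r\langle H_2(X)\rangle$. Letting $N\to\infty$ and then $s\to0$, the upper and lower limits of $N\,\mathrm{Var}\,\hat y[\varphi]$ both tend to $r_{\max}H_2(\bar X(t))$.

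The same decomposition for independent microscopic synapses gives the limit $r_{\max}R_2(t)$. The noise error is thus at least $r_{\max}|H_2(\bar X(t))-R_2(t)|$, and by continuity this also holds at $t=T$. Since $\bar X$ with output $H_2$ is a closure with $d$ variables, the noise error is at least $r_{\max}E_2(d)$. Theorem 1 gives the claim.

### C.2 Upper bound

The model (8)–(9) has affine $F$, $\bar G$ and $H_1$. The matrix $\Sigma^+$ is continuous and grows at most quadratically. So the model is regular. Its mean $\bar M$ solves the truncated hierarchy for every $N$. The variables with $l\le1$ form a closed subsystem of that hierarchy, so Proposition 1 with $p=1$ gives the statement on the mean TPSI.

For $f=\sum_{i\in\mathcal I}f_ie_i$, put $|f|_\gamma=\sum|f_i|/\gamma_i$ and $M(f)=\sum f_iM_i$, and define $\hat e(f)$ likewise. Let $S_K$ be $S$ followed by deletion of $e_{K+1,1}$, and let $B_K=S_K-1$.

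Both $S_K$ and $e^{tL}$ are contractions for $|\cdot|_\gamma$. For $S_K$, this follows from $\theta_1(k+1)=\theta_1(k)+k$. The operator $e^{tL}$ maps a monomial to a nonnegative combination, of total mass at most one, of monomials of no higher degree in either variable. The evolution generated by $L+rB_K$ is a Poisson average of products of these operators, so it is also a contraction.

Given $\varphi$ with $\int\varphi^2\le1$, define polynomials $\Psi_t$ and $\psi_t$ by

$$-\frac{d\Psi_t}{dt}=(L+rB_K)\Psi_t+\varphi r g_1,\qquad\Psi_T=0,\qquad\psi_t=\varphi g_1+B_K\Psi_t.$$

The contraction property gives $|\Psi_t|_\gamma\le2r_{\max}\sqrt T$, and hence $\int|\psi_t|_\gamma^2\,dt\le C$. Let $a_t$ be the vector with entries $(\psi_t)_i/\gamma_i$. Its Euclidean norm is at most $|\psi_t|_\gamma$.

In the model, the process $M(\Psi_t)+\int_0^t\varphi\hat y$ has drift $-rM(\psi_t)$ between spikes and jumps $\hat e(\psi_t)/N$. It is therefore a martingale, with final value $\hat y[\varphi]$. Computing its variance and using Eq. (16), we find

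$$\lim_{N\to\infty}N\,\mathrm{Var}\,\hat y[\varphi]=\int_0^Tr\,\big[\bar M(\psi_t)^2+a_t^{\top}\Sigma^+(\bar M)a_t\big]\,dt.\tag{17}$$

For one microscopic synapse, the corresponding process has drift $-r\psi_t$ and jumps $\psi_t+(B-B_K)\Psi_t$. The extra jump is at most $q^{\theta_1(K+1)}|\Psi_t|_\gamma$ in size, and the spike count has bounded second moment. Since the synapses are independent,

$$N\,\mathrm{Var}\,y[\varphi]=\int_0^Tr\,\big[\rho_t(\psi_t)^2+a_t^{\top}\Sigma(m)a_t\big]\,dt+O\big(q^{\theta_1(K+1)}\big),\tag{18}$$

uniformly in $K$, $r$ and $\varphi$. Here $\Sigma(m)$ is Eq. (8) evaluated on the exact, untruncated moments. It is a covariance matrix, and so is positive semidefinite.

It remains to compare Eqs. (17) and (18). Proposition 1 with $p=1$ gives

$$|\bar M(\psi_t)^2-\rho_t(\psi_t)^2|\le2q^{\theta_1(K+1)}|\psi_t|_\gamma^2.$$

For the covariance matrices, we use

$$\theta_1(k)+\theta_1(k')\ge\theta_2(k+k'),$$

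which follows from $k^2+k'^2\ge(k+k')^2/2$. Apply Proposition 1 with $p=2$ to $\bar M_{i+j}$, and with $p=1$ to $\bar M_i$ and $\bar M_j$. This yields

$$|\Sigma_{ij}(\bar M)-\Sigma_{ij}(m)|\le q^{\theta_2(K+1)}+2q^{\theta_1(K+1)}\le3q^{\theta_2(K+1)}.$$

The map $\Sigma\mapsto\Sigma^+$ is the projection onto the convex cone of positive semidefinite matrices in the Frobenius norm. It cannot increase the distance to $\Sigma(m)$, so

$$\|\Sigma^+(\bar M)-\Sigma(m)\|_F\le3(2K+2)\,q^{\theta_2(K+1)}.$$

Since $\theta_2(K+1)=(K^2-1)/4$, the noise error is at most $CKq^{(K^2-1)/4}$. Taking $K=\lfloor(d-2)/3\rfloor$ completes the proof of Theorem 2. ∎
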